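\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Convex Ridge Bandits with Changing Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adversarial bandit convex optimization in $\R^d$ when each loss depends on one hidden linear feature. Lattimore proved that the regret over $T$ rounds is $\tilde O(d\sqrt T)$ if the feature is fixed, and asked whether it may be allowed to change. We consider $S$ consecutive tasks with known boundaries, each with its own feature. We give an explicit algorithm with regret $\tilde O((d+\sqrt S)\sqrt T)$ on every convex body. It uses random probes to detect curvature and then plays in a random subspace of logarithmic dimension. We prove a matching lower bound on the ball for $S\le d^{11/5}$ and tasks of length at least $d^2$. Hence about $d^2$ changes are free, further changes are not, and the rate $d\sqrt T$ fails when changes are unrestricted.
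\end{abstract}

\section{INTRODUCTION}
A decision can have many coordinates and still affect its outcome through a single score. An agent that exploits such a \emph{representation} can learn much faster than one that ignores it. Convex ridge bandits are a basic example. The loss of an action $x\in\R^d$ is $g_t(x^\top\theta)$, where the direction $\theta$ is hidden and an adversary picks the convex links $g_t$. Lattimore \cite{Lat21} showed that the minimax regret is $\tilde O(d\sqrt T)$, as for linear losses.

In applications the relevant score seldom stays the same. A platform that tunes one configuration, for instance, may serve a succession of user groups, each responding to a different feature. Lattimore asked whether the direction can be allowed to vary in time. An earlier version of \cite{Lat21} claimed that it can; the revision withdraws the claim and leaves the question open. For linear losses, changes of direction cost nothing. For convex losses, the obvious remedy is to learn every new direction, which is expensive.

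This paper answers the question and determines how many changes can be tolerated. We adopt the sequential-task protocol of Qin, Menara, Oymak, Ching and Pasqualetti \cite{Qin}, and our algorithm resembles theirs in outline. Their agent alternates between exploring $\R^d$ and playing in a small subspace, and a thresholded statistic of random probes tells it when to change course. Few probes suffice because a random projection sees any fixed direction, even though it cannot identify it. We use probes to detect when exploration has become costly, and we use a random projection in place of the unknown representation.

\textbf{Related Work.} For general adversarial convex losses, the best upper bound is $\tilde O(d^{3/2}\sqrt T)$ \cite{BJLR}, and the best lower bound is of order $d^{4/3}\sqrt T$ \cite{RH}; see also \cite{Geo}. Efficient algorithms appear in \cite{BEL,FHLM,HZ}. Thompson sampling for a fixed monotone ridge loss is analyzed in \cite{BLS}. Representation learning across sequential tasks has mainly been studied for linear rewards \cite{Qin,DWZ}.

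Our algorithm also uses one-point gradient estimates \cite{FKM}, barrier regularization \cite{AHR,BE}, and a Gaussian comparison theorem \cite{BK}. Optimizing over a random subspace was proposed in \cite{REMBO}. Restarting once the regret is negative comes from \cite{HL,BEL}, and using curvature to pay for distant comparators is familiar from \cite{LG}. Our hard instance borrows the hidden linear map, and the use of Fisher information, from \cite{RH}. The new difficulty is that a direction persists for many rounds, so the agent can adapt to it.

\textbf{Contribution.} We consider $S$ tasks, each with an arbitrary direction, and compete with the best fixed action.
\begin{itemize}
\item On every convex body, an explicit algorithm has regret $\tilde O((d+\sqrt S)\sqrt T)$ (Theorem~\ref{thm:upper}). Earlier results give $\tilde O(\min\{d\sqrt S,d^{3/2}\}\sqrt T)$.
\item On the ball, this rate is optimal up to logarithms for $S\le d^{11/5}$ (Theorem~\ref{thm:lower}). The rate $d\sqrt T$ therefore survives up to $S\approx d^2$ and no further.
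\item With unrestricted changes, the regret can be of order at least $d^{7/6}\sqrt T/\log T$. This answers the question of \cite{Lat21} in the negative.
\end{itemize}
We do not determine the exact rate for $S>d^{11/5}$.

\textbf{Organization.} Section~\ref{sec:setup} defines the model. Section~\ref{sec:within} describes the policy used inside a task, and Section~\ref{sec:main} builds the main algorithm from it. Section~\ref{sec:lower} gives the lower bound. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:end}.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $P_F$ for the orthogonal projector onto a subspace $F$. The letter $G$ denotes a standard Gaussian variable or vector. Constants $c,C>0$ are absolute and may change between lines. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of the logarithms of $d$, $T$ and the diameter of the action set.

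\section{Problem Setup}\label{sec:setup}
The agent plays $S$ tasks in sequence, for $N$ rounds each. Let $T=SN$ and $q(t)=\lceil t/N\rceil$. In round $t$ it picks $x_t\in\CA$ and observes only
\[
y_t=f_t(x_t),\qquad f_t(x)=g_t(x^\top\theta_{q(t)}).
\]
The unit vectors $\theta_1,\dots,\theta_S$ and the links $g_1,\dots,g_T$ are fixed in advance and hidden. The agent knows $\CA$, $S$ and $N$. We use the regularity conditions of \cite{Lat21}.

\begin{assumption}[Ridge losses]\label{as}
The set $\CA\subset\R^d$, $d\ge2$, is a convex body. Each $g_t:\R\to\R$ is convex and $1$-Lipschitz, and $f_t(\CA)\subset[0,1]$.
\end{assumption}

The regret is
\[
R_T=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\CA}\sum_{t=1}^Tf_t(x).
\]
Let $R^*_{S,N}$ be the minimax value of $\E[R_T]$. The case $S=1$ is solved in \cite{Lat21}, and $N=1$ is the unrestricted problem posed there.

\textbf{Limitation of Relearning.} Applying \cite{Lat21} to each task costs $\tilde O(Sd\sqrt N)=\tilde O(d\sqrt{ST})$. Already at $S=d$, this is no better than ignoring the ridge structure.

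\textbf{Potential Benefits of Random Representations.} A gradient method learns across tasks, but it must perturb its actions, and curvature makes perturbations costly. If the comparator is far away along $\theta$, curvature hurts the comparator even more. If it is close along $\theta$, a small random subspace contains an action with the same loss. Searching that subspace costs only $\tilde O(\sqrt N)$. The challenge is to handle both cases without knowing which one holds.

\section{Probing and Random Representations: Within-task Policy}\label{sec:within}
We assume $T\ge S+d$, since otherwise the upper bound is trivial. For a large absolute constant $C_0$, set
\begin{gather*}
\Xi=dT(2+\diam\CA),\qquad L=\lceil C_0\log\Xi\rceil,\qquad H=\lfloor T/(S+d)\rfloor,\\
E=L^{C_0}\sqrt H,\qquad D=66L^2E,\qquad \alpha=1/(200L^4).
\end{gather*}
An event is \emph{negligible} if its probability is at most $\Xi^Ce^{-cL}$. We cut the tasks into at most $S+T/H\le3(S+d)$ \emph{blocks} of length at most $H$. Each block is played in \emph{cycles}.

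\subsection{The cycle}
We need two tools. The first is a low-dimensional bandit algorithm. For any fixed sequence of $H$ convex $[0,1]$-valued losses on a convex body in $\R^L$, the algorithm of \cite{FHLM} has regret at most $L^{3.5}\sqrt H\,\mathrm{polylog}(H,L,1/\delta)$ with probability $1-\delta$. We run it on $\{z\in\R^L:\|z\|_1\le1\}$ with $\delta=e^{-L}$, and call it BCO.

The second is the entropic barrier $\CB$, the convex conjugate of $\vartheta\mapsto\log\int_\CA e^{\vartheta^\top x}dx$. It is a $d$-self-concordant barrier \cite{BE,Chewi}, minimized at the centroid $o$. Put $\Sigma_\mu=(\nabla^2\CB(\mu))^{-1}$ and $\CA'=o+(1-1/T)(\CA-o)$.

A cycle has a center $\mu\in\CA'$; write $\Sigma=\Sigma_\mu$. It begins by drawing the random representation
\[
U=\tfrac1{2L}\Sigma^{1/2}[G^{(1)},\dots,G^{(L)}]\in\R^{d\times L},
\]
with independent Gaussian columns, redrawn until $\mu+2Uz\in\CA$ for all $\|z\|_1\le1$. It then runs Algorithm~\ref{alg:1}, possibly followed by Algorithm~\ref{alg:2}. A cycle always stops when its block ends.

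Each phase has three \emph{players}. In each round one of them, chosen uniformly at random, acts and receives the feedback. A player's \emph{score} is three times the sum of its observed losses in the phase. A copy of BCO draws its next point in advance and keeps it until it is chosen.

\begin{algorithm}[ht]\caption{Ambient Exploration (AmbE)}\label{alg:1}
\begin{algorithmic}[1]
\State The \emph{center} player (score $Y_{\rm c}$) plays $\mu$.
\State The \emph{probe} player (score $Y_{\rm p}$) plays $\mu+\alpha\Sigma^{1/2}G_t$. Here $G_t$ is a fresh Gaussian vector, replaced by $0$ if $\|G_t\|_\infty>L$ or the action would leave $\CA$.
\State The \emph{search} player (score $Y_{\rm b}$) plays $\mu+Uz$, where $z$ comes from a new copy of BCO.
\State After each round, if $Y_{\rm c}-Y_{\rm b}\ge D$, end the cycle with a \textbf{gain}.
\State Otherwise, if $Y_{\rm p}-Y_{\rm c}\ge5E$, raise an \textbf{alarm} and start RanS.
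\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]\caption{Random Subspace Play (RanS)}\label{alg:2}
\begin{algorithmic}[1]
\State Start three new copies of BCO, whose pending points are $z_1,z_2,z_3$.
\State Their players (scores $Y_1,Y_2,Y_3$) play $\mu+Uz_1$, \ $\mu+2Uz_2$ \ and \ $\mu+U(z_1+z_3)$.
\State After each round, if $Y_1-\min\{Y_2,Y_3\}\ge D$, end the cycle with a \textbf{gain}.
\end{algorithmic}
\end{algorithm}

\textbf{AmbE.} The probes collect gradient information, and $Y_{\rm p}-Y_{\rm c}$ measures their cost. An alarm certifies curvature near $\mu$.

\textbf{RanS.} Probing stops. Player 1 competes with nearby comparators. Players 2 and 3 detect when distant comparators become attractive again.

Define the smoothed gradient of the cycle by $\ell=\sum_{t\in\mathrm{AmbE}}\E_G\nabla f_t(\mu+\alpha\Sigma^{1/2}G)$.

\begin{theorem}[Regret of a cycle]\label{thm:cycle}
Fix $x\in\CA$ and the history before a cycle. Outside a negligible event, $\|\Sigma^{1/2}\ell\|\le2D/\alpha$ and
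\[
\sum_{t\in\mathrm{cycle}}\big(f_t(x_t)-f_t(x)\big)\le\ell^\top(\mu-x)-E+19L^2E\cdot\one\{\text{the cycle is the last of its block}\}.
\]
\end{theorem}

Thus a block costs $\tilde O(\sqrt H)$ more than a linear problem, however many cycles it contains.

\subsection{Analysis of Theorem~\ref{thm:cycle}}
We use three lemmas, proved in Appendix~\ref{app:upper}.

\begin{lemma}[Barrier geometry]\label{lem:geo}
Let $\mu\in\CA'$ and $x\in\CA$.
\begin{enumerate}
\item[(a)] $\Pr[\mu+\Sigma_\mu^{1/2}G/L\notin\CA]\le e^{-L}$.
\item[(b)] $\|\Sigma_\mu^{1/2}\|\le\diam\CA$ and $\|\Sigma_\mu^{-1/2}(x-\mu)\|\le3d(d+1)T$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Curvature penalizes distant points]\label{lem:curv}
Let $\phi:\R\to\R$ be convex and $\Xi$-Lipschitz. Put $J=\E\phi(G)-\phi(0)$ and $\lambda=\E\phi'(G)$. Then, for every $w$,
\begin{align}
\phi(w)-\phi(0)-\lambda w&\ge (J-1)_+|w|/L-2L^2J-2,\label{eq:credit}\\
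|\lambda|&\le(L+7)J+1+\phi(0)-\min\{\phi(1),\phi(-1)\}.\label{eq:slope}
\end{align}
\end{lemma}

Let $\theta$ be the direction of the current task and $\sigma=\alpha\|\Sigma^{1/2}\theta\|$. Give each action $x$ the coordinate $\theta^\top(x-\mu)/\sigma$, so that the loss becomes $\phi_t(v)=g_t(\theta^\top\mu+\sigma v)$. Let $w$ be the coordinate of the comparator. The coordinates of the points $\mu+Uz$, $\|z\|_1\le1$, fill $[-p,p]$, where $p=\|U^\top\theta\|_\infty/\sigma$. Let $a_t\in[-p,p]$ be the coordinate of player 1's pending action, and put
\[
\phi=\sum_{t\in\mathrm{AmbE}}\phi_t,\qquad\Phi=\sum_{t\in\mathrm{RanS}}\phi_t,\qquad\Psi(v)=\sum_{t\in\mathrm{RanS}}\phi_t(a_t+v).
\]

\begin{lemma}[Accuracy of the scores]\label{lem:score}
Outside a negligible event, $p\ge100L^3$ and
\[
|Y_{\rm c}-\phi(0)|\le E,\qquad|Y_{\rm p}-\E_G\phi(G)|\le E,\qquad|Y_1-\Psi(0)|\le E.
\]
Moreover, for each $v\in\{0,\pm1,\pm p,w\}$,
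\begin{align*}
&Y_{\rm b}\le\phi(v)+E,\quad Y_1\le\Phi(v)+E,\quad Y_3\le\Psi(v)+E&&\text{if }|v|\le p,\\
&Y_2\le\Phi(v)+E&&\text{if }|v|\le2p.
\end{align*}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
We work on the event of Lemma~\ref{lem:score}. The loss of a phase is the average of its three scores. One round changes one score by at most $3\le E$, so no threshold is exceeded by more than $E$.

\textbf{Step 1: AmbE.} We have $Y_{\rm p}-Y_{\rm c}\le6E$ and $-2E\le Y_{\rm c}-Y_{\rm b}\le D+E$. Apply Lemma~\ref{lem:curv} to $\phi$. Then $J\le8E$, and an alarm implies $J\ge3E$. Also $\phi(0)-\phi(\pm1)\le D+3E$, so \eqref{eq:slope} gives $|\lambda|\le2D$. Since $\ell=\lambda\theta/\sigma$, we obtain $\|\Sigma^{1/2}\ell\|\le2D/\alpha$ and $\ell^\top(\mu-x)=-\lambda w$.

The loss of AmbE is
\[
Y_{\rm c}+\tfrac13(Y_{\rm p}-Y_{\rm c})-\tfrac13(Y_{\rm c}-Y_{\rm b})\le\phi(0)+4E-\tfrac D3\one\{\text{gain in AmbE}\}.
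\]
By \eqref{eq:credit}, its regret against $x$ is at most
\begin{equation}\label{eq:on}
\ell^\top(\mu-x)+17L^2E-\tfrac D3\one\{\text{gain in AmbE}\}-\tfrac{2E|w|}L\one\{\text{alarm}\}.
\end{equation}

\textbf{Step 2: RanS.} Let $\bar Y$ be the loss of this phase. We have $Y_3\le Y_1+2E$ and $Y_1-\min\{Y_2,Y_3\}\le D+E$. For $v\in\{\pm p,w\}$ with $|v|\le p$, every score is at most $\Phi(v)+3E$. After a gain, one score is at most $\Phi(v)+E-D$. Hence
\begin{equation}\label{eq:near}
\bar Y-\Phi(v)\le3E-\tfrac D3\one\{\text{gain in RanS}\}.
\end{equation}
If $p<|w|\le2p$, then $\bar Y\le Y_2+D+3E\le\Phi(w)+2D$. If $w>2p$, we use $a_t\le p$ and the monotonicity of the increments of a convex function:
\[
\Phi(2p)-\Phi(p)\ge\Psi(p)-\Psi(0)\ge Y_3-Y_1-2E\ge-2D.
\]
Convexity gives $\Phi(w)\ge\Phi(p)-2D(w-p)/p$, and \eqref{eq:near} applies at $v=p$. The case $w<-2p$ is symmetric. Altogether,
\begin{equation}\label{eq:far}
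\bar Y-\Phi(w)\le2D|w|/p\qquad\text{whenever }|w|>p.
\end{equation}

\textbf{Step 3: Summation.} Suppose that there is an alarm and $|w|>p$. Since $1/L\ge100L^2/p$, the sum of \eqref{eq:on} and \eqref{eq:far} is at most
\[
\ell^\top(\mu-x)+17L^2E-68L^2E|w|/p\le\ell^\top(\mu-x)-E.
\]
In every other case, \eqref{eq:on} and \eqref{eq:near} give at most $\ell^\top(\mu-x)+18L^2E-22L^2E\cdot\one\{\text{gain}\}$. A cycle that is not the last of its block ends with a gain, which proves the claim.
\end{proof}

\section{The Main Algorithm: ProbeRidge}\label{sec:main}
\subsection{ProbeRidge}
It remains to choose the centers. ProbeRidge does so by following the regularized leader, with one update per cycle. This process is never reset when the task changes. Its learning rate is
\[
\eta=\frac{\alpha^2E}{8D^2}\sqrt{H/T}=\tilde\Theta(T^{-1/2}).
\]

\begin{algorithm}[ht]\caption{ProbeRidge}
\begin{algorithmic}[1]
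\For{$j=1,2,\dots$, until all blocks are played}
\State Set $\mu_j=\arg\min_{\mu\in\CA'}\{\CB(\mu)+\eta\sum_{i<j}\hat\ell_i^\top\mu\}$ and $\Sigma_j=\Sigma_{\mu_j}$.
\State Run one cycle with center $\mu_j$.
\State Set $\hat\ell_j=\frac3\alpha\Sigma_j^{-1/2}\sum_ty_tG_t$, summing over the probe rounds of the cycle.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound of ProbeRidge]\label{thm:upper}
Under Assumption~\ref{as}, for all $S$ and $N$,
\[
\E[R_T]=\tilde O\big(d\sqrt T+\sqrt{ST}\big).
\]
\end{theorem}

\begin{remark}[Performance comparison]
The first term is the cost of one linear bandit in $\R^d$. The second equals $S\sqrt N$, the cost of $S$ one-dimensional bandits. For $d\le S\le d^2$, the improvement over \cite{Lat21,BJLR} is a factor $\sqrt d$. For $S=1$, we recover the bound of \cite{Lat21}, up to logarithms, without the minimax duality used there.
\end{remark}

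\subsection{Analysis of Theorem~\ref{thm:upper}}
\begin{proof}
Restricting the comparator to $\CA'$ costs at most $1$, so fix $x\in\CA'$. Let cycle $j$ have length $n_j$ and smoothed gradient $\ell_j$.

Without the truncation of $G_t$, Gaussian integration by parts shows that each round of AmbE contributes a martingale difference to $\hat\ell_j-\ell_j$. Truncation is a negligible event by Lemma~\ref{lem:geo}(a), and the relevant second moments are polynomial in $\Xi$ and $L$ by Lemma~\ref{lem:geo}(b). Whether a round belongs to AmbE is known before that round. Therefore
\begin{equation}\label{eq:bias}
\E\sum_j(\ell_j-\hat\ell_j)^\top(\mu_j-x)\le1.
\end{equation}
Apply Azuma's inequality to each coordinate and each interval of rounds. Outside a negligible event, $\|\Sigma_j^{1/2}(\hat\ell_j-\ell_j)\|\le L^2\sqrt{dn_j}/\alpha$ for all $j$, and Theorem~\ref{thm:cycle} holds for all cycles. Then
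\[
\beta_j:=\|\Sigma_j^{1/2}\hat\ell_j\|\le(2D+L^2\sqrt{dn_j})/\alpha.
\]
As $n_j\le H\le T/d$ and $L^2\sqrt H\le E\le D$, we have $\eta\beta_j\le1/2$.

The Bregman divergence of $\CB$ at local distance $r$ is at least $r-\log(1+r)$, and $\CB(x)-\CB(o)\le d\log T$ \cite{Nes,AHR}. Also, $\sup_{r\ge0}\{ar-r+\log(1+r)\}\le a^2$ for $0\le a\le1/2$. The usual inequality for following the regularized leader thus gives
\[
\sum_j\hat\ell_j^\top(\mu_j-x)\le\frac{d\log T}\eta+\eta\sum_j\beta_j^2\le\frac{d\log T}\eta+\frac{2\eta L^4dT}{\alpha^2}+\sum_jE.
\]
The last sum cancels the terms $-E$ of Theorem~\ref{thm:cycle}. Hence
\[
\sum_t\big(f_t(x_t)-f_t(x)\big)-\sum_j(\ell_j-\hat\ell_j)^\top(\mu_j-x)\le\frac{d\log T}\eta+\frac{2\eta L^4dT}{\alpha^2}+57L^2E(S+d).
\]
The left side is always bounded by a polynomial in $\Xi$ and $L$, so the negligible event adds at most $1$ to its expectation. Now use \eqref{eq:bias} and $E(S+d)=\tilde O(\sqrt{(S+d)T})$.
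\end{proof}

\section{The Price of Frequent Changes}\label{sec:lower}
\subsection{Lower bound}
\begin{theorem}[Lower bound]\label{thm:lower}
Let $\CA$ be the Euclidean unit ball and $T\ge d^2\min\{S,d^3\}$. Then
\[
R^*_{S,N}\ge\frac{c\sqrt T}{\log T}\Big(d+\min\big\{\sqrt S,\ d^{11/12}S^{1/12},\ d^{7/6}\big\}\Big).
\]
\end{theorem}

\begin{corollary}
On the unit ball, if $N\ge d^2$ and $S\le d^{11/5}$, then $R^*_{S,N}=\tilde\Theta((d+\sqrt S)\sqrt T)$. If the direction may change in every round and $T\ge d^5$, the minimax regret is at least $cd^{7/6}\sqrt T/\log T$.
\end{corollary}

\subsection{Analysis of Theorem~\ref{thm:lower}}
We first treat the main case:
\begin{equation}\label{eq:case}
d\text{ is large},\qquad d^2\le S\le d^3,\qquad N\ge d^2/2,\qquad\log T\le d^{1/3}.
\end{equation}
Let $n=\lfloor d/2\rfloor$ and write $x=(x',x'')\in\R^n\times\R^n$, ignoring any spare coordinate. Draw $W\in\R^{n\times n}$ and $u\in\R^n$ with $\mathcal N(0,1/n)$ entries, vectors $\xi_s\sim\mathcal N(0,I_n)$, and scalars $\zeta_t\sim\mathcal N(0,1)$, all independent. Put $Mx=x'-Wx''$. Consider the game with observations
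\[
y_t=|h_t|+\zeta_t,\qquad h_t=h_t(x_t),\qquad h_t(x)=\Delta\,\xi_{q(t)}^\top Mx+\varepsilon\big(\tfrac18-u^\top x''\big).
\]
The scales $\Delta,\varepsilon>0$ are defined by
\[
k:=N\Delta^2=c_1\sqrt{d^3/S},\qquad\varrho:=N\varepsilon^2=c_2\min\{1,(d^{11}/S^5)^{1/6}\}.
\]
We choose $c_1$ small, then $c_2$ small, and then require $d$ large. The constants $C$ in the lemmas do not depend on $c_1$ or $c_2$. The agent must learn $u$ to do well, and it can do so cheaply only near the hidden subspace $\ker M$.

We fix the agent's random seed and write $\CH$ for the whole history. Except in the proof of Lemma~\ref{lem:out}, expectations are conditional on $\|W\|\le3$, an event of probability at least $1-e^{-cn}$. Let $\mathsf C_s=\E\sum_{q(t)=s}|h_t|$ and $\mathsf C=\sum_s\mathsf C_s$. Define
\[
\omega_t=\zeta_t\sgn h_t,\qquad Z_s=\Delta\sum_{q(t)=s}\omega_tx_t,\qquad\bar Z_s=\E[Z_s\mid\CH,W,u],\qquad\bar u=\E[u\mid\CH,W].
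\]
Given the parameters and the past, $\omega_t$ is standard Gaussian. Expanding one increment at a time gives $\E\|Z_s\|^2\le k$ and $\E\|Z_s\|^4\le3k^2$, also conditionally on $W,u$ and earlier tasks. Given $(W,u)$, the likelihood factors over tasks, so the $\bar Z_s$ are martingale differences. The following lemmas are proved in Appendix~\ref{app:lower}.

\begin{lemma}[The target must be learned]\label{lem:sign}
$2\mathsf C\ge\varepsilon T\big(\frac18-\sqrt{\E\|\bar u\|^2}-4\sqrt\varrho\big)$.
\end{lemma}

\begin{lemma}[Few cheap directions are found]\label{lem:out}
Let $K=\lceil\sqrt d\rceil$. There are subspaces $\{0\}=F_0\subset F_1\subset\dots\subset F_T\subset\R^n$, with $F_t$ determined by $W,x_1,\dots,x_t$, such that $\E\dim F_T\le Cc_1n$. With $Q_t=I-P_{F_t}$, every linear combination $z$ of at most $K$ of the actions $x_1,\dots,x_t$ satisfies
\begin{equation}\label{eq:sparse}
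\|Q_tz''\|\le4\|Mz\|.
\end{equation}
\end{lemma}

\begin{lemma}[Probing the complement is costly]\label{lem:price}
$\E\|Q_{sN}\bar Z_s''\|^2\le C\Delta\mathsf C_s+ke^{-K/2}$.
\end{lemma}

We also use two elementary facts. First, let $m_i$ be martingale differences, and let $P_i$ be predictable orthogonal projectors with decreasing ranges. Induction gives
\begin{equation}\label{eq:proj}
\E\Big\|P_t\sum_{i\le t}m_i\Big\|^2\le\sum_{i\le t}\E\|P_im_i\|^2.
\end{equation}
Second, for a density $\pi$ and a vector field $V$, integration by parts gives $\E_\pi[V^\top\nabla\log\pi]=-\E_\pi[\operatorname{div}V]$. Each posterior below is a Gaussian density times a bounded Lipschitz function, so there are no boundary terms.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Step 1: $\mathsf C\ge\varepsilon T/32$.} We may assume $\mathsf C\le\varepsilon T$. The gradient in $u$ of the log-likelihood of $\CH$ given $(W,u)$ is $\Lambda=-(\varepsilon/\Delta)\sum_s\bar Z_s''$. Write $Q=Q_T$.

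The projectors $Q_{(s-1)N}$ and $Q_{sN}$ differ for at most $n$ tasks. By Cauchy--Schwarz, the expected sum of $\|\bar Z_s\|^2$ over those tasks is at most $k\sqrt{3nS}$. Apply \eqref{eq:proj} with the projectors $Q_{(s-1)N}$, and then Lemma~\ref{lem:price}:
\[
\E\|Q\Lambda\|^2\le\frac{C\varepsilon^2}{\Delta^2}\big(\Delta\varepsilon T+k\sqrt{nS}\big)=C\Big(\frac{S\varrho^{3/2}}{\sqrt k}+\varrho\sqrt{nS}\Big)\le C\Big(\frac{c_2^{3/2}}{\sqrt{c_1}}+c_2\Big)d^2\le c_1^2n^2.
\]
Given $(\CH,W)$, the projector $Q$ is fixed and the log-posterior of $u$ has gradient $\Lambda-nu$. Integration by parts yields
\[
n\bar u=\E[\Lambda\mid\CH,W],\qquad\E[u^\top Q(\Lambda-nu)]=\E\dim F_T-n.
\]
The first identity gives $\E\|Q\bar u\|^2\le c_1^2$. Since $\E\|u\|^2=1$, the second gives
\[
\E\|(I-Q)u\|^2=\tfrac1n\E\dim F_T-\tfrac1n\E[u^\top Q\Lambda]\le Cc_1.
\]
Thus $\E\|\bar u\|^2\le Cc_1$, and Lemma~\ref{lem:sign} proves the claim.

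\textbf{Step 2: Admissible losses.} Put $\nu=1/(16\sqrt{\log T})$ and $f_t(x)=\frac12+\nu(|h_t(x)|+\zeta_t)$. Observing $f_t(x_t)$ is equivalent to the game above. Each $f_t$ is a convex ridge function whose direction depends only on the task. Let $\mathcal G$ be the event that $\frac12\le\|u\|\le2$, all $\|\xi_s\|\le2\sqrt n$, and all $|\zeta_t|\le4\sqrt{\log T}$.

On $\mathcal G$, the functions $h_t$ and their gradients are at most $Cd^{-1/4}$ in size on the ball, so Assumption~\ref{as} holds. The point $x''=u/(8\|u\|^2)$, $x'=Wx''$ lies in the ball and makes every $h_t$ vanish. Hence $R_T=\nu\sum_t|h_t|$ on $\mathcal G$.

Off $\mathcal G$ we extend the agent arbitrarily. We have $\Pr[\mathcal G^c]\le(S+2)e^{-cn}+2T^{-7}$ and $\Delta\sqrt n/\varepsilon=O(d)$. By Cauchy--Schwarz, $\mathcal G^c$ contributes at most $\varepsilon T/64$ to $\mathsf C$ for large $d$. Averaging over the seed, some fixed admissible sequence has expected regret at least $\nu\varepsilon T/64=\nu\sqrt{\varrho ST}/64$. This proves the theorem under \eqref{eq:case}.

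\textbf{Step 3: Other cases.} For linear bandits on the ball with unit Gaussian noise and $d\le2T$, every agent has regret at least $d\sqrt T/(16\sqrt3)$ for some parameter of squared norm $d^2/(48T)$ \cite[Theorem~24.2]{LS}. Since $T\ge d^2$, scaling and truncating the noise as in Step 2 gives $R^*_{S,N}\ge cd\sqrt{T/\log T}$. This suffices if $d$ is bounded, if $S<d^2$, or if $\log T>d^{1/3}$. Finally, if $S>d^3$, merge groups of $\lfloor S/d^3\rfloor$ tasks into $d^3$ longer tasks. They cover at least half of the rounds, and we use zero losses in the rest.
\end{proof}

\section{Illustrative Examples}\label{sec:ex}
\textbf{Linear links.} Here $J=0$, so no alarm occurs outside a negligible event. The agent probes throughout, and gradient information accumulates across tasks.

\textbf{Absolute links.} Suppose that $\phi_t(v)=\delta|v|$ during a cycle. Each probe costs $\delta\sqrt{2/\pi}$ on average, and the smoothed gradient is zero. The alarm stops the probes once their total cost is of order $E$, whatever the value of $\delta$.

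\textbf{Dependence on the number of tasks.} The table lists the coefficient of $\sqrt T$ on the ball, up to logarithms, for horizons covered by Theorem~\ref{thm:lower}.
\begin{center}
\begin{tabular}{lccccc}
\toprule
Number of tasks $S$&$1$&$d$&$d^2$&$d^{11/5}$&$d^3$\\
\midrule
Earlier upper bounds \cite{Lat21,BJLR}&$d$&$d^{3/2}$&$d^{3/2}$&$d^{3/2}$&$d^{3/2}$\\
Theorem~\ref{thm:upper}&$d$&$d$&$d$&$d^{11/10}$&$d^{3/2}$\\
Theorem~\ref{thm:lower}&$d$&$d$&$d$&$d^{11/10}$&$d^{7/6}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Concluding Remarks}\label{sec:end}
With random probes and a random representation, a new ridge direction costs only as much as a one-dimensional bandit. The rate $d\sqrt T$ therefore survives about $d^2$ changes, and our lower bound shows that this threshold is sharp. The exact rate for $S>d^{11/5}$ remains open. So do optimal rates for unannounced changes and for representations of higher rank.

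\appendix
\section*{Appendix}
\section{Proofs of Lemmas~\ref{lem:geo}--\ref{lem:score}}\label{app:upper}
\begin{proof}[Proof of Lemma~\ref{lem:geo}]
The matrix $\Sigma_\mu$ is the covariance of a log-concave density on $\CA$ with mean $\mu$. Hence the body $\CA_\mu=\Sigma_\mu^{-1/2}(\CA-\mu)$ supports an isotropic log-concave vector $X$. It also contains the unit ball, because Dikin ellipsoids lie in $\CA$.

By \cite[Theorem~1.5 and Corollary~1.6]{BK}, every gauge $\gamma$ satisfies $\E\gamma(G)\le C\log d\cdot\E\gamma(X)$. The gauge of $\CA_\mu$ is $1$-Lipschitz and is at most $1$ at $X$. Gaussian concentration proves (a).

The first part of (b) follows from the Dikin inclusion. For the second, let $v=(x-\mu)/((d+1)T)$. Since $\CA-\CA\subset(d+1)(\CA-o)$, both points $\mu\pm v$ lie in $\CA$. One sign satisfies $\pm v^\top\nabla\CB(\mu)\ge0$. Such a feasible displacement has local norm at most $d+2\sqrt d\le3d$ \cite[Theorem~4.2.5]{Nes}.
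\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
Take $a\in\partial\phi(0)$ and put $\chi(v)=\phi(v)-\phi(0)-av$. Then $0\le\chi(v)\le v\chi'(v)$, $\E\chi(G)=J$ and $\E\chi'(G)=\lambda-a$. Since $\chi(v)\le2\Xi|v|$, we have $\E[\chi(G)G^2\one\{|G|>L\}]\le1$.

Convexity gives $\chi(w)\ge\chi'(G)w-\chi'(G)G$. Multiply by the weight $1+\sgn(w)(G/L)\one\{|G|\le L\}$, which lies in $[0,2]$ and has mean one. Taking expectations,
\[
\chi(w)-(\lambda-a)w\ge\frac{|w|}L\E[\chi(G)\one\{|G|\le L\}]-2\E[G\chi'(G)].
\]
The first expectation is at least $(J-1)_+$. The second equals $\E[\chi(G)(G^2-1)]\le L^2J+1$. This proves \eqref{eq:credit}.

Next, $|\lambda-a|=|\E[G\chi(G)]|\le LJ+1$. Since $\Pr[G\ge1]>1/7$, we have $\chi(\pm1)\le7J$. Thus $\min\{\phi(1),\phi(-1)\}\le\phi(0)-|a|+7J$, and \eqref{eq:slope} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Redrawing $U$ is a negligible event by Lemma~\ref{lem:geo}(a). For the first draw, $p/(100L^3)$ is the largest absolute value of $L$ independent standard Gaussians. It is below $1$ with probability at most $0.7^L$.

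Condition on $U$ and the history before a phase, and imagine that the phase runs to the end of the block. Given the choices of players, each copy of BCO faces a fixed sequence of convex losses. For player 3 we also condition on the randomness of player 1, who never receives player 3's feedback. Pad each prefix with zero losses and take a union bound. Outside a negligible event, each copy then has regret at most $E/6$ on every prefix of its own rounds.

For any predictable action sequence, Azuma's inequality shows that its total loss and three times its loss on one player's rounds differ by at most $E/2$ on every prefix, outside a negligible event. Apply this to actions with the coordinates $v$ and $a_t+v$ in the statement. The same inequality controls $Y_{\rm p}$, whose accumulated conditional mean is changed by at most $1$ by truncation. The bounds hold on all prefixes, and hence when the phase stops.
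\end{proof}

\section{Proofs of Lemmas~\ref{lem:sign}--\ref{lem:price}}\label{app:lower}
\begin{proof}[Proof of Lemma~\ref{lem:sign}]
Fix a task, its past, $W$, $u$ and a vector $\xi$. Let $\E_\pm$ refer to playing the task with $\xi_s=\pm\xi$. Put $b_t=\varepsilon(\frac18-u^\top x_t'')$ and $\bar b=\varepsilon(1+\|u\|)$. The two observation means differ by at most $2\bar b$. By Pinsker's inequality, the two laws have total variation distance at most $\sqrt N\bar b$.

Define $X_\pm=\sum_t\min\{|b_t\pm\Delta\xi^\top Mx_t|,|b_t|\}\in[0,N\bar b]$. Then $X_++X_-\ge\sum_t|b_t|$, so
\[
\E_+X_++\E_-X_-\ge\E_+\sum_tb_t-N^{3/2}\bar b^2.
\]
Average over the symmetric vector $\xi$ and the other variables, and sum over tasks. The lemma follows from $\E\bar b^2\le4\varepsilon^2$ and $\E[u^\top x_t'']=\E[\bar u^\top x_t'']\le\sqrt{\E\|\bar u\|^2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:out}]
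In this proof $W$ is unconditioned. Conditioning on $\|W\|\le3$ at the end at most doubles $\E\dim F_T$.

\textbf{Step 1: Information about $W$.} We bound mutual information through Fisher information, as in \cite{ALPC}. For $\pi_0=\mathcal N(0,\tau I)$, the Gaussian log-Sobolev inequality states that
\[
\mathrm{KL}(\pi\|\pi_0)\le\tfrac\tau2\E_\pi\|\nabla\log(\pi/\pi_0)\|^2.
\]
We also use the variational inequality $\E_\pi f\le\mathrm{KL}(\pi\|\pi_0)+\log\E_{\pi_0}e^f$, valid for any $\pi_0$.

Let $\E'$ denote expectation given $(\CH,W,u)$, and let $z_s=\E'\|Z_s\|^2$. The gradient of the log-likelihood in $\xi_s$ is $MZ_s$. So the posterior of $\xi_s$ has divergence at most $\|M\|^2z_s/2$ from its prior. The variational inequality with $f=(e^\top\xi_s)^2/4$, for unit vectors $e$, gives $\|\E'\xi_s\xi_s^\top\|\le2+2\|M\|^2z_s$.

After integrating out the $\xi_s$, the gradient of the log-likelihood in $W$ is $-\sum_s\E'[\xi_s(Z_s'')^\top]$. The summands are martingale differences given $(W,u)$. By Cauchy--Schwarz in each column,
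\[
\|\E'[\xi_s(Z_s'')^\top]\|_F^2\le(2+2\|M\|^2z_s)z_s.
\]
The right side has expectation at most $C(k+k^2)$. Since $W$ and $u$ are independent, the log-Sobolev inequality for $W$ yields
\[
I(W;\CH)\le I(W;\CH\mid u)\le CS(k+k^2)/n\le Cc_1n^2.
\]

\textbf{Step 2: Outliers.} Start with $F=\{0\}$. For each $F$ and each set $\mathcal I$ of at most $K$ rounds, fix a $\frac1{12}$-net of the unit sphere of $(I-P_F)\Span\{x_i'':i\in\mathcal I\}$, of size at most $25^K$. Call a net point $e$ an \emph{outlier} if $We$ is within distance $\frac12$ of $\Span\{x_i'-WP_Fx_i'':i\in\mathcal I\}$. After $x_t$ is chosen, add outliers to $F$ one at a time, using sets $\mathcal I\subset\{1,\dots,t\}$, until none remains. This defines $F_t$.

For $z\in\Span\{x_i:i\in\mathcal I\}$, write $Mz=(z'-WP_{F_t}z'')-WQ_tz''$. If $\|W\|\le3$, the absence of outliers gives $\|Mz\|\ge(\frac12-\frac3{12})\|Q_tz''\|$. This is \eqref{eq:sparse}.

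Suppose for a moment that $W$ were independent of $\CH$, and fix $\CH$. There are at most $(25(T+1))^{Kb}$ sequences of $b$ choices $(\mathcal I,e)$. In each sequence the vectors $e$ are fixed and orthonormal. Given the earlier images, $We$ is $\mathcal N(0,I/n)$, and it is within $\frac12$ of a given subspace of dimension at most $K$ with probability at most $e^{-cn}$. By \eqref{eq:case}, $K\log T=O(d^{5/6})$. Thus $\Pr[\dim F_T\ge b]\le e^{-cnb/2}$ and $\E e^{cn\dim F_T/4}\le2$ under independence. For the true law, the variational inequality gives $\E\dim F_T\le C(I(W;\CH)+1)/n\le Cc_1n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:price}]
Condition on $W,u$ and the earlier tasks, and drop the index $s$. Sums run over the current task, and a bar denotes the posterior mean at its end. Put
\[
v_t=\Delta Mx_t,\qquad A_t=I+\sum_{i<t}v_iv_i^\top,\qquad\varsigma_t^2=v_t^\top A_t^{-1}v_t,\qquad\kappa=\E\sum_t\varsigma_t^2.
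\]
Then $\varsigma_t\le\|v_t\|\le4\Delta\le1$. Let $A$ be the final matrix and $B=I-A^{-1}$. We have $\tr B\le\log\det A\le\sum_t\varsigma_t^2\le16k$.

\textbf{Step 1: What is learned about $\xi$.} Before round $t$, the log-posterior of $\xi$ has gradient $m_t=\sum_{i<t}\omega_iv_i-\xi$. Its final value is $m=X-\xi$, where $X=MZ$. Let $e_t=v_t^\top A_t^{-1}m_t$. By the Sherman--Morrison formula, the increment of $m_t^\top A_t^{-1}m_t$ is $(\omega_t^2\varsigma_t^2+2\omega_te_t-e_t^2)/(1+\varsigma_t^2)$. Therefore
\[
\E[m^\top A^{-1}m]+\tfrac12\E\sum_te_t^2\le n+\kappa.
\]
Integration by parts gives $\E[\xi^\top A^{-1}m]=-\E\tr A^{-1}$. Expanding $X=m+\xi$, we obtain
\begin{equation}\label{eq:three}
\E[X^\top A^{-1}X]+\E[\xi^\top B\xi]+\tfrac12\E\sum_te_t^2\le\kappa+2\E\tr B\le3\kappa.
\end{equation}
Also $\bar m=0$, so $\|\bar X\|^2=\bar X^\top A^{-1}\bar X+\bar\xi^\top B\bar\xi$. Jensen's inequality and \eqref{eq:three} give $\E\|M\bar Z\|^2\le3\kappa$.

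\textbf{Step 2: What it costs.} Let $\psi_t=\tanh(h_t/\varsigma_t)$, omitting rounds with $\varsigma_t=0$. Integrate the field $\varsigma_t\psi_tA_t^{-1}v_t$ by parts under the posterior before round $t$:
\[
\E[\varsigma_t^2(1-\psi_t^2)]=-\E[\varsigma_t\psi_te_t].
\]
With $\kappa'=\E\sum_t\varsigma_t^2\psi_t^2$, this identity and \eqref{eq:three} give $\kappa-\kappa'\le\sqrt{6\kappa\kappa'}$. Hence $\kappa\le9\kappa'$. Since $\varsigma_t^2\psi_t^2\le\varsigma_t|h_t|$, we conclude that
\begin{equation}\label{eq:cost}
\kappa\le36\Delta\,\E\sum_t|h_t|.
\end{equation}

\textbf{Step 3: A sparse approximation.} We use an online form of adaptive sampling \cite{DV}, for the analysis only. Start with $\mathcal I=\emptyset$. In round $t$, let $\rho_t$ be the distance from $v_t$ to $\Span\{v_i:i\in\mathcal I\}$. Choose $r_t\in x_t+\Span\{x_i:i\in\mathcal I\}$ with $\Delta\|Mr_t\|=\rho_t$. Then add $t$ to $\mathcal I$ with probability $\rho_t^2$, using an independent coin.

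Given everything except the coins, the probability of a particular final set is at most the Gram determinant of its vectors $v_i$. Summing principal minors,
\[
\E_{\rm coins}2^{|\mathcal I|}\le\det\Big(I+2\sum_tv_tv_t^\top\Big)\le(\det A)^2.
\]
It follows that $\E\sum_t\rho_t^2=\E|\mathcal I|\le3\kappa$. As $k\le c_1K$, it also follows that $\Pr_{\rm coins}[|\mathcal I|\ge K]\le2^{-K}e^{32k}\le e^{-K/2}$.

Let $Y=\Delta\sum_t\omega_tr_t$, summing over rounds that begin with $|\mathcal I|<K$. Then $\E\|MY\|^2\le3\kappa$. Write $Q=Q_{sN}$. By \eqref{eq:sparse} and \eqref{eq:proj}, $\E\|QY''\|^2\le48\kappa$. Posterior means may also be conditioned on the coins, which leaves $\bar Z$ unchanged. If the final set has fewer than $K$ elements, then $\bar Z-\bar Y\in\Span\{x_i:i\in\mathcal I\}$, and \eqref{eq:sparse} gives
\[
\|Q\bar Z''\|\le\|Q\bar Y''\|+4\|M\bar Y\|+4\|M\bar Z\|.
\]
Each term on the right has second moment at most $48\kappa$. The event $|\mathcal I|\ge K$ contributes at most $ke^{-K/2}$ to $\E\|Q\bar Z''\|^2$. Apply \eqref{eq:cost} and remove the conditioning.
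\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Lat21} T. Lattimore. Minimax regret for bandit convex optimisation of ridge functions. arXiv:2106.00444, 2021.
\bibitem{Qin} Y. Qin, T. Menara, S. Oymak, S. Ching, and F. Pasqualetti. Non-stationary representation learning in sequential linear bandits. arXiv:2201.04805, 2022.
\bibitem{BJLR} A. Bakhtiari, K. Jamieson, T. Lattimore, and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
\bibitem{RH} N. Rajaraman and Y. Han. The price of hidden curvature: Improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.
\bibitem{Geo} On the hidden geometry and minimax regret in stochastic bandit convex optimization. arXiv:2612.50388.
\bibitem{BEL} S. Bubeck, R. Eldan, and Y. T. Lee. Kernel-based methods for bandit convex optimization. arXiv:1607.03084, 2016.
\bibitem{FHLM} H. Fokkema, D. van der Hoeven, T. Lattimore, and J. J. Mayo. Online Newton method for bandit convex optimisation. arXiv:2406.06506, 2024.
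\bibitem{HZ} L. He and L. Zhang. Efficient algorithms for bandit convex optimization on general convex bodies. arXiv:2612.04942, 2026.
\bibitem{BLS} A. Bakhtiari, T. Lattimore, and C. Szepesv\'ari. Thompson sampling for bandit convex optimisation. COLT, 2025.
\bibitem{DWZ} T. Duong, Z. Wang, and C. Zhang. Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637, 2026.
\bibitem{FKM} A. Flaxman, A. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. SODA, 2005.
\bibitem{AHR} J. Abernethy, E. Hazan, and A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. COLT, 2008.
\bibitem{BE} S. Bubeck and R. Eldan. The entropic barrier: A simple and optimal universal self-concordant barrier. COLT, 2015.
\bibitem{BK} P. Bizeul and B. Klartag. Distances between non-symmetric convex bodies: Optimal bounds up to polylog. arXiv:2510.20511, 2025.
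\bibitem{REMBO} Z. Wang, F. Hutter, M. Zoghi, D. Matheson, and N. de Freitas. Bayesian optimization in a billion dimensions via random embeddings. JAIR, 2016.
\bibitem{HL} E. Hazan and Y. Li. An optimal algorithm for bandit convex optimization. arXiv:1603.04350, 2016.
\bibitem{LG} T. Lattimore and A. Gy\"orgy. A second-order method for stochastic bandit convex optimisation. COLT, 2023.
\bibitem{Chewi} S. Chewi. The entropic barrier is $n$-self-concordant. In \emph{Geometric Aspects of Functional Analysis}, 2023.
\bibitem{Nes} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{LS} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{ALPC} E. Aras, K.-Y. Lee, A. Pananjady, and T. Courtade. A family of Bayesian Cram\'er--Rao bounds, and inequalities for log-concave priors. ISIT, 2019.
\bibitem{DV} A. Deshpande and S. Vempala. Adaptive sampling and fast low-rank matrix approximation. RANDOM, 2006.
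\end{thebibliography}
\end{document}
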